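\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Unique Nash Equilibria of Differential Games with Density Constraints Can Have Arbitrary Bounded Borel Payoff Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.92\textwidth}
\noindent{\bf Abstract.} Gou, Huang, Kang and Yao proved that a differential game with density constraints and a positive definite payoff operator has a unique and stable noncooperative Nash equilibrium (NNE), in variational form. This paper determines how much stability is left when positive definiteness is replaced by two of its consequences: a unique NNE for every initial demand, and coercivity on nonnegative functions. With finitely many strategies these still give Lipschitz stability. With a continuum of strategies, the equilibrium payoff along a line segment of initial demands can be any bounded Borel function, and no other function occurs. A single market suffices, and the operator can be taken arbitrarily close to a self-adjoint positive definite one. Consequently, there are such games for which no iteration depending continuously on the demand converges to the NNE for all demands. For one market with a monotone or self-adjoint operator, the possible payoff curves are exactly the continuous functions. For the mixed Nash equilibrium (MNE) of two markets, every bounded Borel function is a uniform limit of payoff curves of games that have a unique MNE for every demand.
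\end{minipage}
\end{center}

\section{Introduction}
Let $N=\{1,\dots,n\}$. We use the following notation.
\begin{itemize}
\item $c_+=\max\{c,0\}$ and $c_-=\max\{-c,0\}$, also for functions;
\item $I_S$: the indicator of a set $S$; $\mathbb I$: the identity operator;
\item $H=L^2([0,1],\mathbb R)$ and $U=\{u\in H\mid u\ge0,\ \int_0^1u=1\}$; constants are identified with constant functions;
\item $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure;
\item $\|\cdot\|_2$, $\|\cdot\|_\infty$: the norms of $L^2(\mathbb T)$ and $L^\infty(\mathbb T)$, and the corresponding operator norms.
\end{itemize}

\citet{GHKY} introduced dynamic Cournot games in which each of $n$ markets contains a continuum of firms and is described by a density $u_i\in U$ of production quantities. After the demand dynamics are eliminated, the payoffs become $V=Pu+Q$, where $P$ is a bounded operator and $Q$ contains the initial demand. If $\langle Pu,u\rangle\ge\epsilon_P\|u\|^2$ for some $\epsilon_P>0$, they show that the NNE exists, is unique, is the limit of a projection iteration, and is stable, as is the equilibrium payoff (their Theorems 3.5 and 3.8). They obtain parallel results for the MNE, and in their Remark 4.1 they ask how equilibria can be computed without definiteness. The following example suggests that much of this theory should need only unique solvability.

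\begin{example}\label{ex:finite}
Suppose that the firms have finitely many production quantities, so that $P$ is a matrix and $U$ is a simplex. Assume only that there is exactly one equilibrium for each $Q$. The graph of the equilibrium map is a finite union of polyhedra. Hence the map is piecewise affine and Lipschitz \citep{Rob}; see also \citet{STW} and \citet{DR}. Suppose instead that the continuum is kept and the constraint $u\ge0$ is dropped. Then unique solvability again gives Lipschitz stability, by the inverse mapping theorem. Definiteness is not used in either case.
\end{example}

With both a continuum and a sign constraint, the standard stability results use more. Positive definiteness gives Lipschitz dependence \citep{LS}, monotonicity allows passage to weak limits \citep{Minty}, and the sensitivity theory of \citet{CW} takes a local Lipschitz property as a hypothesis. The purpose of this paper is to determine what follows from unique solvability together with a coercivity condition that bounds the equilibria. We measure stability by the \emph{response curve}, that is, the equilibrium payoff at $Q_0+\tau Q_1$ as a function of $\tau\in[0,1]$.

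The closest earlier results known to us concern representation by parametric programs. Continuous maps can be obtained from nonlinear parametric convex programs \citep{BDN}, and continuous piecewise affine maps from parametric linear programs \citep{HGL}. Solution maps of linear and quadratic programs are universal approximators \citep{Jin}. For finite games there is an algebraic universality theorem \citep{Datta}. These results concern continuous or semialgebraic objects. Here discontinuous functions of every Borel class are represented exactly, each by an affine problem that is uniquely solvable for \emph{all} data. Our contributions are the following.
\begin{itemize}
\item For NNEs, the response curves are exactly the bounded Borel functions (Theorem \ref{thm:main} and Corollary \ref{cor:exact}). Moreover, no fixed countable depth of iterated limits of continuous maps produces the equilibrium in all such games (Corollary \ref{cor:limits}).
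\item For MNEs of two markets with strictly concave objectives, a linear statistic of the equilibrium can be any bounded Borel function of $\tau$, and the payoff can be uniformly close to it (Theorem \ref{thm:mne}).
\item For one market with a monotone or self-adjoint operator, the response curves are exactly the continuous functions (Theorem \ref{thm:cont}).
\end{itemize}

Two ideas are borrowed. Simulating gates by equilibrium conditions is standard in complexity theory \citep{DGP}. Ergodic obstructions to alternating patterns were used by \citet{Simon} and \citet{Hellman} to exclude measurable equilibria. We use such an obstruction to exclude a \emph{second} equilibrium, while almost alternating patterns provide a gate with infinitely many inputs. The main difficulty is that the mass constraint couples all gates through one multiplier. We arrange that the whole system is Lipschitz in this multiplier, however irregular it is in $\tau$.

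Section 2 formulates the problems. Sections 3 and 4 treat NNEs and MNEs, respectively. Section 5 treats monotone and potential games, and Section 6 concludes.

\section{Preliminaries}
We take both the strategy interval and the time interval to be $[0,1]$. In the model of \citet{GHKY}, the demand and the payoffs of the $i$-th market are
\begin{gather*}
dX_i(t)=\Big[A_i(t)X_i(t)+\sum_{j\in N}B_{ij}(t)u_j+f_i(t)\Big]dt,\qquad X_i(0)=\xi_i\in H,\\
V_i=\alpha_i+\int_0^1\big(E_i(t)X_i(t)+F_i(t)u_i\big)dt+G_iX_i(1),
\end{gather*}
where $A_i,B_{ij},E_i,F_i,G_i$ take values in the space $\mathcal L(H)$ of bounded operators. Thus $V=Pu+Q$ with $P\in\mathcal L(H^n)$ and $Q\in H^n$. Every pair $(P,Q)$ occurs: take $G_i=\mathbb I$, $B_{ij}=P_{ij}$, $\xi=Q$, and let all other coefficients vanish. We therefore call $Q$ the initial demand.

\begin{prob}\label{p:nne}
Find an NNE, that is, $\widehat u\in U^n$ with $\langle P\widehat u+Q,Z-\widehat u\rangle_{H^n}\ge0$ for all $Z\in U^n$.
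\end{prob}

\begin{prob}\label{p:mne}
Find an MNE, that is, $\widehat u\in U^n$ such that each $\widehat u_i$ maximizes $\langle u_i,V_i\rangle_H$ over $u_i\in U$ when $u_j=\widehat u_j$ for $j\ne i$.
\end{prob}

In both problems, $\widehat V=P\widehat u+Q$ is called the value function, and $\langle\widehat u,\widehat V\rangle_{H^n}$ the optimal weighted aggregate payoff (OWAP).

\begin{remark}
Problem \ref{p:nne} is Problem 3.2 of \citet{GHKY}, the form in which their NNE results are proved. The pointwise condition printed in their Problem 2.1 restricts payoffs only where the density is positive. It is weaker, and we do not use it.
\end{remark}

\begin{lemma}\label{lem:kkt}
Let $u\in U^n$ and $V=Pu+Q$. Then $u$ is an NNE if and only if there is $\lambda\in\mathbb R^n$ with $V_i\ge\lambda_i$ and $u_i(V_i-\lambda_i)=0$ a.e.\ for all $i$. In that case $\lambda_i=\langle u_i,V_i\rangle_H$.
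\end{lemma}
\begin{proof}
Let $u$ be an NNE and put $\lambda_i=\langle u_i,V_i\rangle_H$. Testing with normalized indicators in the $i$-th market gives $V_i\ge\lambda_i$. Since $\int u_i(V_i-\lambda_i)=0$, the integrand vanishes. The converse follows by integration.
\end{proof}

In particular, adding to $V_i$ a constant function, even one depending on $u$, does not change the NNEs. Both parts of the next assumption follow from positive definiteness.

\begin{assumption}\label{as:main}
(i) For every $Q\in H^n$, Problem \ref{p:nne} has exactly one solution $\widehat u(Q)$. (ii) There is $c>0$ such that $\langle Pu,u\rangle_{H^n}\ge c\|u\|^2_{H^n}$ whenever $u\ge0$.
\end{assumption}

\begin{defn}
Under Assumption \ref{as:main}, $\varphi:[0,1]\to\mathbb R$ is a \emph{response curve} of $P$ if there are $Q_0,Q_1\in H^n$ such that, for every $\tau\in[0,1]$, the NNE for $Q_0+\tau Q_1$ has OWAP $\varphi(\tau)$.
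\end{defn}

\begin{lemma}\label{lem:borel}
Under Assumption \ref{as:main}, the map $Q\mapsto\widehat u(Q)$ is Borel and is bounded on bounded sets. Hence every response curve is a bounded Borel function.
\end{lemma}
\begin{proof}
The graph of $\widehat u$ is closed, and a map between Polish spaces with Borel graph is Borel \citep[Theorem 14.12]{Kechris}. Testing with $Z=(1,\dots,1)$ gives
$c\|\widehat u\|^2\le\sqrt n\,\|P\|\|\widehat u\|+\|Q\|(\sqrt n+\|\widehat u\|)$, which proves the bound.
\end{proof}

\section{Existence, Uniqueness and Instability of NNEs}
We first give a class of uniquely solvable games, and then show that every bounded Borel function is a response curve of such a game.

\subsection{Existence and Uniqueness of NNEs}
On $L^2(\mathbb T)$ define
\[
(\mathcal Ag)(x)=\tfrac12\big(g(x+\sqrt2)+g(x-\sqrt2)\big),\qquad R=\mathbb I+\mathcal A.
\]
The operator $\mathcal A$ preserves positivity, constants and integrals. The operator $R$ multiplies the $k$-th Fourier coefficient by $r_k=1+\cos(2\pi k\sqrt2)$. Since $\sqrt2$ is irrational,
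\begin{equation}\label{eq:rk}
0<r_k<2\quad(k\ne0),\qquad \liminf_{k\to+\infty}r_k=0.
\end{equation}
Hence $R$ is self-adjoint and injective, $0\le R\le2\mathbb I$, and $\mathcal A$ fixes only the constants. Also $\langle Rg,g\rangle\ge\|g\|_2^2$ for $g\ge0$.

Let $K\in\{\mathbb I,R\}$ and $f\in L^2(\mathbb T)$. The functional $\frac12\langle Kg,g\rangle-\langle f,g\rangle$ is continuous, strictly convex, and coercive on the cone $\{g\ge0\}$. Its minimizer $g=S_K(f)$ on this cone is the unique solution of
\begin{equation}\label{eq:cell}
g\ge0,\qquad Kg-f\ge0,\qquad g\,(Kg-f)=0\quad\text{a.e.}
\end{equation}
Equivalently, $g=f_+$ if $K=\mathbb I$, and $g=(f-\mathcal Ag)_+$ if $K=R$. In both cases $0\le S_K(f)\le f_+$, and $S_K(af)=aS_K(f)$ for $a>0$. Although $R$ has no bounded inverse, $S_R$ behaves well under certain almost constant perturbations.

\begin{lemma}\label{lem:cell}
Let $K\in\{\mathbb I,R\}$, let $\mu,\delta\in\mathbb R$ satisfy $|\mu|\le\delta$, and let $\|q\|_\infty\le\delta/8$. Put $d=S_K(f+\mu+Kq)-S_K(f)$. Then $\|d\|_\infty\le2\delta$. If $\mu=\delta$, then also $\int d\ge\frac12\int|d|$.
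\end{lemma}
\begin{proof}
We use that $a_+-b_+=\theta(a-b)$ for some $\theta\in[0,1]$. If $K=\mathbb I$, then $d=\theta(\mu+q)$ with a measurable function $0\le\theta\le1$, and both claims follow.

Let $K=R$. Put $p=\mu/2+q$, so that $\mu+Rq=Rp$ and $|p|\le c:=5\delta/8$. Then $d=\theta(Rp-\mathcal Ad)$, and $e=d-p$ satisfies
\begin{equation}\label{eq:e}
e=-\theta\mathcal Ae-(1-\theta)p.
\end{equation}
It follows that $\phi=(|e|-c)_+$ satisfies $\phi\le\theta\mathcal A\phi\le\mathcal A\phi$. Since $\phi$ and $\mathcal A\phi$ have the same integral, they are equal, and so $\phi$ is constant. If this constant were positive, then $\theta=1$ a.e. Then \eqref{eq:e} would give $Re=0$ and hence $e=0$, a contradiction. Therefore $|e|\le c$ and $|d|\le2c\le2\delta$.

If $\mu=\delta$, then $p\ge3\delta/8$, so $d\ge-\delta/4$ and $Rp\ge3\delta/4$. At a.e.\ point where $d<0$ we have $\mathcal Ad>Rp\ge3d_-$. Thus $3d_-\le\mathcal A(d_+)$ a.e. Integration gives $3\int d_-\le\int d_+$, which is the second claim.
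\end{proof}

Partition the strategy interval of each market, up to a null set, into countably many intervals called \emph{cells}. A cell $v$ has length $l_v>0$ and belongs to the market $i(v)$. For $u\in H^n$, let $u_{[v]}\in L^2(\mathbb T)$ be the restriction of $u_{i(v)}$ to $v$, with the variable rescaled to $[0,1)$. Then $\|u\|^2_{H^n}=\sum_vl_v\|u_{[v]}\|_2^2$. Assign to each cell an operator $K_v\in\{\mathbb I,R\}$. Choose a set of directed edges $w\to v$ between cells, and for each edge an operator $M_{vw}$ that is bounded on both $L^2(\mathbb T)$ and $L^\infty(\mathbb T)$.

\begin{assumption}\label{as:net}
There is no infinite chain $\cdots\to v_2\to v_1\to v_0$. With $e_{vw}=(l_v/l_w)^{1/2}\|K_vM_{vw}\|_2$, one has
\[
\sum_{\text{all edges}}e_{vw}\le\frac12,\qquad\text{and}\qquad\sum_{w:\,w\to v}\|M_{vw}\|_\infty\le\frac1{16}\quad\text{for every }v.
\]
\end{assumption}

The first condition permits well-founded recursion and induction along the edges. Define $D,C\in\mathcal L(H^n)$ by
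\begin{equation}\label{eq:DC}
(Du)_{[v]}=K_vu_{[v]},\qquad (Cu)_{[v]}=\sum_{w:\,w\to v}K_vM_{vw}u_{[w]}.
\end{equation}
The block of $C$ belonging to the edge $w\to v$ has norm $e_{vw}$, so $\|C\|\le\sum e_{vw}$.

\begin{thm}\label{thm:unique}
Under Assumption \ref{as:net}, Problem \ref{p:nne} with $P=D-C$ has exactly one solution for every $Q\in H^n$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:kkt} and \eqref{eq:cell}, $u\in H^n$ is an NNE if and only if $\int u_i=1$ for all $i$ and, for some $\lambda\in\mathbb R^n$,
\begin{equation}\label{eq:sys}
u_{[v]}=S_{K_v}\big((\lambda-Q+Cu)_{[v]}\big)\quad\text{for every cell }v.
\end{equation}

\emph{Step 1: fixed multipliers.} Put $\rho=\|\lambda-Q\|_{H^n}$. Suppose that $u_{[w]}$ has been defined, with $\sqrt{l_w}\|u_{[w]}\|_2\le2\rho$, for all $w\to v$. Then the series in \eqref{eq:DC} converges and \eqref{eq:sys} defines $u_{[v]}$. Moreover,
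\[
\sqrt{l_v}\|u_{[v]}\|_2\le\sqrt{l_v}\|(\lambda-Q)_{[v]}\|_2+2\rho\sum_{w:\,w\to v}e_{vw}\le2\rho.
\]
So the recursion defines all $u_{[v]}$. The middle expression is square summable in $v$, and we obtain a solution $u^\lambda\in H^n$ of \eqref{eq:sys}. By induction it is the only solution.

\emph{Step 2: comparison.} Let $d=u^{\lambda'}-u^\lambda$. Let $\delta\ge0$ satisfy $|\lambda_i'-\lambda_i|\le\delta$ for every market $i$ with $d_i\ne0$. We claim that, for every $v$,
\begin{equation}\label{eq:comp}
(Cd)_{[v]}=K_vq_v\ \text{ with }\ \|q_v\|_\infty\le\delta/8,\qquad \|d_{[v]}\|_\infty\le2\delta.
\end{equation}
Suppose that this holds for all $w\to v$. Then $q_v=\sum_{w\to v}M_{vw}d_{[w]}$ converges in $L^\infty$ and has norm at most $2\delta/16$. The bound on $d_{[v]}$ is trivial if $d_{i(v)}=0$, and otherwise follows from Lemma \ref{lem:cell}. This proves the claim.

\emph{Step 3: uniqueness.} Suppose that $u^\lambda$ and $u^{\lambda'}$ are distinct NNEs. Among the markets with $d_i\ne0$, choose one that maximizes $|\lambda_i'-\lambda_i|$, and call the maximum $\delta$. After exchanging $\lambda$ and $\lambda'$ if necessary, $\lambda_i'-\lambda_i=\delta$. By \eqref{eq:comp}, the last assertion of Lemma \ref{lem:cell} applies to every cell of this market. Summation gives $0=\int d_i\ge\frac12\int|d_i|>0$, a contradiction.

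\emph{Step 4: existence.} By \eqref{eq:comp}, the masses $m_i(\lambda)=\int u_i^\lambda$ are continuous. Put $f^\lambda=\lambda-Q+Cu^\lambda$. For $\lambda\in[-r,r]^n$, comparison with the zero multiplier gives $|f_i^\lambda-f_i^0-\lambda_i|\le r/4$ a.e. Hence, for large $r$,
\begin{align*}
\lambda_i=-r&\quad\Longrightarrow\quad m_i(\lambda)\le\int(f_i^0-3r/4)_+<1,\\
\lambda_i=r&\quad\Longrightarrow\quad 2m_i(\lambda)\ge\int(Du^\lambda)_i\ge\int f_i^\lambda\ge\int f_i^0+3r/4>2.
\end{align*}
By the Poincar\'e--Miranda theorem, some $\lambda\in[-r,r]^n$ satisfies $m_i(\lambda)=1$ for all $i$.
\end{proof}

\subsection{Instability of NNEs}
We now design solutions of \eqref{eq:sys} with $\lambda=0$. At first we ignore the lengths of the cells and the mass constraint.

\begin{defn}\label{def:circuit}
A \emph{circuit} is a countable rooted tree with no infinite branch, together with the following data. We write $w\to v$ if $w$ is a child of $v$. Each node $v$ has an operator $K_v\in\{\mathbb I,R\}$, a weight $\sigma_v>0$, an affine function $b_v:[0,1]\to\mathbb R$ and a state $g_v:[0,1]\to L^2(\mathbb T)$. Each edge $w\to v$ has an operator $L_w$ that is bounded on both $L^2(\mathbb T)$ and $L^\infty(\mathbb T)$. The \emph{coupling} and the \emph{size}, defined respectively as
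\[
\sum_{\text{all edges }w\to v}\frac{\sigma_v}{\sigma_w}\|K_vL_w\|_2
\qquad\text{and}\qquad
\sum_v\sigma_v\sup_\tau\big(|b_v(\tau)|+\|g_v(\tau)\|_2\big),
\]
are required to be finite, and for all $v$ and $\tau$ we require
\begin{equation}\label{eq:circ}
g_v(\tau)=S_{K_v}\Big(b_v(\tau)+\sum_{w:\,w\to v}K_vL_wg_w(\tau)\Big).
\end{equation}
The \emph{output} is the function $\tau\mapsto\int g_o(\tau)$, where $o$ is the root. Let $\mathcal F$ be the set of functions that are outputs of circuits with arbitrarily small coupling.
\end{defn}

Finiteness of the coupling and the size makes the series in \eqref{eq:circ} absolutely convergent. All functions in $\mathcal F$ are nonnegative. Multiplying all weights by a common factor multiplies the size by that factor and leaves the coupling unchanged.

\begin{lemma}\label{lem:gates}
(i) If $y_1,\dots,y_m\in\mathcal F$ $(m\ge0)$, $c_j\in\mathbb R$, and $b$ is affine, then $(b+\sum_jc_jy_j)_+\in\mathcal F$. In particular, $\min\{1,y\}=(1-(1-y)_+)_+\in\mathcal F$ for $y\in\mathcal F$.

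(ii) Let $y_1,y_2,\ldots\in\mathcal F$ satisfy $\sum_jy_j\le1$, and let $\varepsilon>0$. There are distinct positive integers $k_j$ and a circuit with coupling less than $\varepsilon$ whose root has the state
\begin{equation}\label{eq:osc}
g(\tau)=1+\sum_{j\ge1}y_j(\tau)h_j,\qquad h_j(x)=\cos(2\pi k_jx).
\end{equation}

(iii) Suppose in addition that $\max_jy_j\ge\frac12$ at every point of $B=\{\tau\mid\sum_jy_j(\tau)>0\}$. Then $I_B\in\mathcal F$.
\end{lemma}
\begin{proof}
(i) Suppose that we are given finitely many circuits with root states $g_j$, and edge operators $L_j$. Attach their roots to a new root with $K=\mathbb I$ and state $(b+\sum_jL_jg_j)_+$. If the new weight is small, the additional coupling is as small as we wish. The choice $L_jg=c_j\int g$ proves (i).

(ii) For each $j$, take a circuit with output $y_j$ and coupling less than $2^{-j-1}\varepsilon$. Rescale its weights so that its size is at most $2^{-j}$, and let $\sigma_j$ be the weight of its root. By \eqref{eq:rk}, we can choose $0<k_1<k_2<\cdots$ with $r_{k_j}<2^{-j-1}\varepsilon\sigma_j$. Attach all these roots to a new root with weight $1$, with $K=R$ and $b=2$, and with edge operators $L_jg=(\int g)h_j$.

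The new tree has no infinite branch and has finite size. Since $\|RL_j\|_2\le r_{k_j}$, its coupling is less than $\varepsilon$. For each $\tau$, the series \eqref{eq:osc} converges uniformly in $x$. Its sum is nonnegative and satisfies $Rg(\tau)=2+\sum_jy_j(\tau)Rh_j$. By \eqref{eq:cell}, it satisfies \eqref{eq:circ}.

(iii) Above the circuit in (ii), attach a new root as in (i), with $b=1$ and $L=-\mathbb I$. Since $\int g(\tau)=1$, its output $y$ satisfies, for every $j$,
\[
y(\tau)=\int(1-g(\tau))_+=\frac12\int|g(\tau)-1|\ge\frac12\int(g(\tau)-1)h_j=\frac{y_j(\tau)}4.
\]
Thus $y\ge\frac18$ on $B$, while $y=0$ outside $B$. Two further roots give the output $(1-(1-8y)_+)_+=I_B$. The total coupling can be made arbitrarily small.
\end{proof}

\begin{lemma}\label{lem:all}
For every Borel set $B\subseteq[0,1]$, one has $I_B\in\mathcal F$.
\end{lemma}
\begin{proof}
Let $\mathcal B=\{B\mid I_B\in\mathcal F\}$. By Lemma \ref{lem:gates}(i), $\mathcal B$ contains $[0,1]$ and is closed under complements and finite intersections, because $I_{B\cap B'}=(I_B+I_{B'}-1)_+$. By part (iii), it is closed under countable disjoint unions. Hence $\mathcal B$ is a $\sigma$-algebra.

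It remains to show that $(c,1]\in\mathcal B$ for $c\in[0,1)$. Put $\rho_0=0$ and $\rho_j(\tau)=\min\{1,(2^j(\tau-c)-1)_+\}$ for $j\ge1$. These functions lie in $\mathcal F$ and increase to $I_{(c,1]}$. For each $\tau$, at most one of their values lies strictly between $0$ and $1$. So the functions $y_j=\rho_j-\rho_{j-1}\in\mathcal F$ sum to $I_{(c,1]}$, and at most two of them are nonzero at any point. Lemma \ref{lem:gates}(iii) applies.
\end{proof}

The main result is obtained by placing a circuit inside one market.

\begin{thm}\label{thm:main}
Let $n=1$, let $\varphi:[0,1]\to\mathbb R$ be a bounded Borel function, and let $0<\varepsilon\le\frac14$. There are $P\in\mathcal L(H)$ and $Q_0,Q_1,z\in H$ with the following properties.
\begin{itemize}
\item[(i)] $P$ satisfies Assumption \ref{as:main} with $c=1-\varepsilon$.
\item[(ii)] $\|P-D\|\le\varepsilon$ for a self-adjoint operator $D$ with $0\le D\le2\mathbb I$.
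\item[(iii)] For every $\tau\in[0,1]$, the NNE $\widehat u_\tau$ for $Q_0+\tau Q_1$ has OWAP $\varphi(\tau)$, and $\langle z,\widehat u_\tau\rangle_H=\varphi(\tau)$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: the circuit.} By binary expansion, $\varphi=c_0+c_1\sum_{j\ge1}2^{-j}I_{B_j}$ with constants $c_0,c_1$ and Borel sets $B_j$. The functions $y_j=\frac132^{-j/2}I_{B_j}$ lie in $\mathcal F$ by Lemmas \ref{lem:all} and \ref{lem:gates}(i), and their sum is at most $1$. Take a circuit with coupling less than $\varepsilon/3$ whose root state $g_o$ is \eqref{eq:osc}. For $\psi=c_0+6c_1\sum_j2^{-j/2}h_j$, orthogonality gives
\begin{equation}\label{eq:read}
\int\psi\,g_o(\tau)=\varphi(\tau).
\end{equation}
Rescale the weights so that $\|\psi\|_2/\sigma_o\le\varepsilon/3$. Let $\Sigma$ be the resulting size, and choose $0<\eta\le\varepsilon/6$ with $\eta\Sigma\le1$.

\emph{Step 2: the cells.} Label the nodes by distinct positive integers $\nu(v)$. Starting at the root and proceeding from parents to children, choose amplitudes $a_v>0$ so large that
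\[
\frac{\sigma_v}{a_v}\le2^{-\nu(v)}\eta\quad\text{for all }v,\qquad
\frac{a_v}{a_w}\|L_w\|_\infty\le\frac{2^{-\nu(w)}}{16}\quad\text{for all }w\to v.
\]
Give the node $v$ a cell of length $l_v=(\sigma_v/a_v)^2$. Then $\sum_v\sqrt{l_v}\le\eta$ and $\sum_vl_v\le\eta^2$. Place these cells consecutively in $[0,1]$. The remaining interval is one more cell, denoted by $*$, of length $l_*\ge\frac12$. We set $K_*=\mathbb I$.

Keep the edges of the tree, add an edge $w\to*$ for every node $w$, and put
\[
M_{vw}=\frac{a_v}{a_w}L_w,\qquad M_{*w}\,g=-\frac{l_w}{l_*}\int g.
\]
On the edges of the tree, $e_{vw}=(\sigma_v/\sigma_w)\|K_vL_w\|_2$, and these numbers sum to less than $\varepsilon/3$. On the new edges,
\[
\sum_we_{*w}=\sum_w(l_w/l_*)^{1/2}\le2\eta\le\frac\varepsilon3,\qquad
\sum_w\|M_{*w}\|_\infty\le2\eta^2\le\frac1{16}.
\]
No edge leaves $*$. Hence Assumption \ref{as:net} holds, and the operator $C$ in \eqref{eq:DC} has norm at most $2\varepsilon/3$.

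\emph{Step 3: the equilibrium.} With $v$ ranging over the nodes of the tree, define
\begin{align*}
Q(\tau)_{[v]}&=-a_vb_v(\tau),& Q(\tau)_{[*]}&=-1/l_*,\\
(\widehat u_\tau)_{[v]}&=a_vg_v(\tau),& (\widehat u_\tau)_{[*]}&=\frac1{l_*}\Big(1-\sum_vl_va_v\int g_v(\tau)\Big).
\end{align*}
Since $a_v\sqrt{l_v}=\sigma_v$ and the size is finite, both functions belong to $H$, with norms bounded in $\tau$. As $Q(\tau)$ is affine in $\tau$, it equals $Q_0+\tau Q_1$ for some $Q_0,Q_1\in H$. Furthermore,
\[
\sum_vl_va_v\int g_v(\tau)\le\sum_v\sqrt{l_v}\,\sigma_v\|g_v(\tau)\|_2\le\eta\Sigma\le1,
\]
so $\widehat u_\tau\in U$. Multiplying \eqref{eq:circ} by $a_v$ shows that $\widehat u_\tau$ satisfies \eqref{eq:sys} with $\lambda=0$ at every node. At $*$ this holds by definition. Thus $\widehat u_\tau$ is the NNE for $D-C$ and $Q(\tau)$, and
\begin{equation}\label{eq:zero}
\langle(D-C)\widehat u_\tau+Q(\tau),\widehat u_\tau\rangle_H=0.
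\end{equation}

\emph{Step 4: the payoff.} Let $z_{[o]}=\psi/(a_ol_o)$, and let $z$ vanish on all other cells. Then $\|z\|_H=\|\psi\|_2/\sigma_o\le\varepsilon/3$, and $\langle z,\widehat u_\tau\rangle_H=\varphi(\tau)$ by \eqref{eq:read}. Define
\[
Pu=Du-Cu+\langle z,u\rangle_H.
\]
The last term is a constant function, so $P$ and $D-C$ have the same NNEs for every $Q$. Theorem \ref{thm:unique} gives Assumption \ref{as:main}(i). We have $\|P-D\|\le\varepsilon$, $0\le D\le2\mathbb I$, and $\langle Du,u\rangle_H\ge\|u\|_H^2$ for $u\ge0$. This proves (i) and (ii). Finally, \eqref{eq:zero} gives (iii).
\end{proof}

By (ii), $P$ lies within $2\varepsilon$ of the self-adjoint positive definite operator $D+\varepsilon\mathbb I$. Further markets can be added, without interaction and with $V_i=u_i-1$, which leaves the OWAP unchanged. Lemma \ref{lem:borel} therefore yields the following.

\begin{cor}\label{cor:exact}
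For every $n\ge1$, the response curves of the operators satisfying Assumption \ref{as:main} are exactly the bounded Borel functions on $[0,1]$.
\end{cor}

We next count the limits needed to obtain the equilibrium, in the spirit of \citet{Hansen}. Say that a map $[0,1]\to H$ has class $0$ if it is weakly continuous. For a countable ordinal $\beta>0$, say that it has class $\beta$ if it is the pointwise weak limit of a sequence of maps of smaller classes.

\begin{cor}\label{cor:limits}
For every countable ordinal $\beta$, there is a game as in Theorem \ref{thm:main} for which $\tau\mapsto\widehat u_\tau$ does not have class $\beta$.
\end{cor}
\begin{proof}
There is a Borel set $B\subseteq[0,1]$ whose indicator is not of Baire class $\beta$ \citep[Theorems 22.4 and 24.3]{Kechris}. Take $\varphi=I_B$. If $\tau\mapsto\widehat u_\tau$ had class $\beta$, then $I_B(\tau)=\langle z,\widehat u_\tau\rangle_H$ would be of Baire class $\beta$.
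\end{proof}

\begin{example}\label{ex:dirichlet}
Take $\varphi=I_{\mathbb Q\cap[0,1]}$. The game has exactly one NNE for every initial demand, and its OWAP is $1$ for rational $\tau$ and $0$ for irrational $\tau$. The NNE is weakly discontinuous at every $\tau$. Since $\varphi(\tau)=\min_{Z\in U}\langle\widehat V_\tau,Z\rangle_H$, we have
\[
|\varphi(\tau)-\varphi(\tau')|\le\max\{\|\widehat u_\tau\|_H,\|\widehat u_{\tau'}\|_H\}\,\|\widehat V_\tau-\widehat V_{\tau'}\|_H.
\]
So the value function is discontinuous everywhere as well. Thus all three kinds of stability considered by \citet{GHKY} fail at every point of the segment.

Now consider their iteration
$u^{(m+1)}=\mathcal P_U[u^{(m)}-\epsilon_m(Pu^{(m)}+Q_0+\tau Q_1)]$,
where $\mathcal P_U$ is the metric projection, with any fixed starting point and any fixed sequence of step sizes. Its iterates are continuous in $\tau$. On no interval is $\varphi$ a pointwise limit of continuous functions. Hence, for a dense set of $\tau$, the iterates fail to converge to the NNE, even weakly. The same holds for every method whose iterates are continuous in $\tau$.
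\end{example}

\begin{remark}
The perturbation of the total mass considered by \citet{GHKY} can have the same effect. Put $P'u=Pu+(\int u)(Q_0-Q_1)$ and keep the demand fixed at $Q_1$. For $u=mZ$ with $Z\in U$, the payoffs are $m\big(PZ+Q_0+(m^{-1}-1)Q_1\big)$. So the equilibrium of total mass $m\in[\frac12,1]$ is unique and has OWAP $m^2\varphi(m^{-1}-1)$.
\end{remark}

\section{Existence, Uniqueness and Instability of MNEs}
In the optimality conditions of Problem \ref{p:mne}, each market acts on itself through a self-adjoint operator. We therefore let every edge of the construction pass from one market to the other.

\begin{thm}\label{thm:mne}
Let $\varphi:[0,1]\to\mathbb R$ be a bounded Borel function and let $\varepsilon>0$. There is a game with two markets in which each objective is strictly concave in the market's own density, and which has exactly one MNE for every initial demand $\xi\in H^2$. Moreover, there are $z\in H$ and an affine family $\xi(\tau)$ whose MNEs satisfy
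\[
\langle z,\widehat u_1\rangle_H=\varphi(\tau),\qquad
|\langle\widehat u,\widehat V\rangle_{H^2}-\varphi(\tau)|\le\varepsilon\qquad\text{for all }\tau\in[0,1].
\]
\end{thm}
\begin{proof}
Take $D$, $C$, $z$, $Q(\tau)$ and $\widehat u_\tau$ from the proof of Theorem \ref{thm:main}, applied with $\frac14$ in place of $\varepsilon$. For $\gamma>0$ and $\{i,j\}=\{1,2\}$, set
\[
V_i=-\frac\gamma2Du_i+\gamma Cu_j+\frac12\langle z,u_j\rangle_H+\xi_i.
\]
Since $D$ is self-adjoint, nonnegative and injective, $\langle u_i,V_i\rangle_H$ is strictly concave in $u_i$. Hence $u\in U^2$ is an MNE if and only if
\[
\langle Du_i-Cu_j-\xi_i/\gamma,\,Z-u_i\rangle_H\ge0\qquad\text{for all }Z\in U\text{ and }\{i,j\}=\{1,2\}.
\]
This is Problem \ref{p:nne} for operators of the form \eqref{eq:DC}. Each cell $v$ now has two copies $(v,1)$ and $(v,2)$, and each edge $w\to v$ gives the edges $(w,1)\to(v,2)$ and $(w,2)\to(v,1)$. An infinite chain would project to an infinite chain of the original graph. The sum of the $e_{vw}$ doubles and is at most $\frac13$, while the sums of the $\|M_{vw}\|_\infty$ are unchanged. By Theorem \ref{thm:unique}, the MNE exists and is unique for every $\xi$.

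For $\xi_1=\xi_2=-\gamma Q(\tau)$, the MNE is $(\widehat u_\tau,\widehat u_\tau)$. By \eqref{eq:zero}, its OWAP is $\varphi(\tau)+\gamma\langle D\widehat u_\tau,\widehat u_\tau\rangle_H$. Since $\|\widehat u_\tau\|_H$ is bounded, it suffices to take $\gamma$ small.
\end{proof}

\begin{remark}
The proof of Corollary \ref{cor:limits} now applies to MNEs. Two markets are necessary for a discontinuous OWAP. Indeed, suppose that $n=1$ and that an MNE exists for every demand. Then the OWAP is an everywhere finite supremum of continuous affine functions of $Q\in H$, and so it is convex and continuous.
\end{remark}

\section{Monotone and Potential Games}
In this section $n=1$. We call $P$ \emph{monotone} if $\langle Ph,h\rangle_H\ge0$ for all $h\in H$. Self-adjoint operators give full potential games \citep[Remark 3.1]{GHKY}. The operators of Theorem \ref{thm:main} are within $\varepsilon$ of having both properties. We show that either property, if it holds exactly, forces the response curves to be continuous and imposes nothing more on them.

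\begin{lemma}\label{lem:ekeland}
Let $P$ be self-adjoint, and suppose that there is at most one NNE for every $Q$. Then $\langle Ph,h\rangle_H\ge0$ whenever $\int h=0$.
\end{lemma}
\begin{proof}
Let $\mathcal X=\{h\mid |h|\le1,\ \int h=0\}$, which is complete in the $L^1$ metric. If the claim fails, then by density and scaling $\langle Ph^0,h^0\rangle_H<0$ for some $h^0\in\mathcal X$. Choose $\delta>0$ so that
\[
J(h)=\tfrac12\langle Ph,h\rangle_H+2\delta\|h\|_{L^1}
\]
is negative at $h^0$. The function $J$ is continuous and bounded on $\mathcal X$. By the variational principle of \citet{Ekeland}, there is $h\in\mathcal X$ with $J(h)\le J(h^0)$ and $J(h')\ge J(h)-\delta\|h'-h\|_{L^1}$ for all $h'\in\mathcal X$. In particular $h\ne0$, so $h$ takes both signs.

Let $\eta>0$, and let $S\subseteq\{h>\eta\}$ and $S'\subseteq\{h<-\eta\}$ have positive measure. Put $\zeta=I_{S'}/|S'|-I_S/|S|$. For small $t>0$, we have $h+t\zeta\in\mathcal X$ and $\|h+t\zeta\|_{L^1}=\|h\|_{L^1}-2t$. Letting $t\downarrow0$ gives $\langle Ph,\zeta\rangle_H-4\delta\ge-2\delta$. So the average of $Ph$ over $S$ is less than its average over $S'$. Since the sets and $\eta$ are arbitrary, there is a constant $c$ such that $r=Ph-c$ satisfies $hr\le0$ a.e.

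Multiply $h$, $r$ and $c$ by a positive constant so that $h_+,h_-\in U$, and put $Q=r_+-Ph_+$. Then $Ph_++Q=r_+$ and $Ph_-+Q=r_--c$, while $h_+r_+=h_-r_-=0$. By Lemma \ref{lem:kkt}, $h_+$ and $h_-$ are two distinct NNEs, a contradiction.
\end{proof}

\begin{thm}\label{thm:cont}
For $n=1$ and $\varphi:[0,1]\to\mathbb R$, the following are equivalent.
\begin{itemize}
\item[(i)] $\varphi$ is continuous.
\item[(ii)] $\varphi$ is a response curve of a self-adjoint operator satisfying Assumption \ref{as:main}.
\item[(iii)] $\varphi$ is a response curve of a monotone operator satisfying Assumption \ref{as:main}.
\end{itemize}
\end{thm}
\begin{proof}
\textbf{(ii) or (iii) $\Rightarrow$ (i).} In both cases $\langle Ph,h\rangle_H\ge0$ whenever $\int h=0$; in case (ii) this is Lemma \ref{lem:ekeland}. The rest is the usual argument of \citet{Minty}. Let $Q_k\to Q$. The NNEs $u_k=\widehat u(Q_k)$ are bounded by Lemma \ref{lem:borel}, and $\langle PZ+Q_k,Z-u_k\rangle_H\ge0$ for all $Z\in U$. Hence every weak cluster point $u$ lies in $U$ and satisfies $\langle PZ+Q,Z-u\rangle_H\ge0$. Replacing $Z$ by $u+t(Z-u)$, dividing by $t$ and letting $t\downarrow0$, we get $u=\widehat u(Q)$. Therefore $u_k\rightharpoonup u$. Adding the two variational inequalities gives
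\[
0\le\langle P(u_k-u),u_k-u\rangle_H\le\langle Q-Q_k,u_k-u\rangle_H\to0.
\]
Together with weak convergence, this gives $\langle Pu_k+Q_k,u_k\rangle_H\to\langle Pu+Q,u\rangle_H$.

\textbf{(i) $\Rightarrow$ (ii) and (iii).} Approximate $\varphi$ uniformly within $4^{-j}$ by polynomials and form the telescoping series. After shifting and rescaling its terms, we obtain $\varphi=c_0+\sum_{j\ge1}c_jp_j$, where the $p_j:[0,1]\to[0,1]$ are polynomials and $0<c_j=O(4^{-j})$ for $j\ge1$. Split $[0,1]$ into three equal intervals and rescale each of them to $[0,1]$. This identifies $u\in H$ with a triple $(v,y,w)\in H^3$, with $3\|u\|^2=\|v\|^2+\|y\|^2+\|w\|^2$. Put $J_j=(2^{-j},2^{1-j})$ and
\[
v^\tau(x)=(\tau-x)_+,\qquad y^\tau=\sum_jp_j(\tau)I_{J_j},\qquad w^\tau=3-v^\tau-y^\tau.
\]
Then $u^\tau=(v^\tau,y^\tau,w^\tau)\in U$.

Choose an orthonormal basis $(e_k)_{k\ge1}$ of $H$ such that each $e_k$ is supported in one $J_j$. Then $q_k(\tau)=\langle y^\tau,e_k\rangle_H$ is a polynomial. Taylor's formula gives $q_k(\tau)=q_k(0)+q_k'(0)\tau+\langle v^\tau,q_k''\rangle_H$. With $\delta_k=2^{-k}(1+\|q_k\|_{C^2})^{-2}$, define
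\begin{align*}
\Psi_\tau(u)={}&\tfrac12\|v+y+w-3\|_H^2+\tfrac12\int_0^1\big(v(x)-\tau+x\big)^2dx\\
&+\tfrac12\sum_k\delta_k\big(\langle y,e_k\rangle_H-\langle v,q_k''\rangle_H-q_k(0)-q_k'(0)\tau\big)^2.
\end{align*}
Up to a term independent of $u$, this equals $\frac12\langle P_0u,u\rangle_H+\langle Q_0+\tau Q_1,u\rangle_H$, with $P_0$ bounded and self-adjoint and $Q_0,Q_1\in H$. We have $P_0\ge0$. If $\langle P_0u,u\rangle_H=0$, then successively $v=0$, $y=0$ and $w=0$. For $u\ge0$, we have $\langle P_0u,u\rangle_H\ge\|v+y+w\|_H^2\ge3\|u\|_H^2$. So for every $Q$ the potential $\frac12\langle P_0u,u\rangle_H+\langle Q,u\rangle_H$ is strictly convex and coercive on $U$. Hence $P_0$ satisfies Assumption \ref{as:main}.

The density $u^\tau$ minimizes each of the three terms of $\Psi_\tau$ over the whole cone $\{u\ge0\}$. It is therefore the NNE for $P_0$ and $Q_0+\tau Q_1$. Differentiating $\Psi_\tau(tu^\tau)$ at $t=1$ shows that its OWAP is $0$.

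Define $z\in H$ by $\langle z,u\rangle_H=\sum_j2^jc_j\int_{J_j}y$. Then $z\ge0$ and $c_0+\langle z,u^\tau\rangle_H=\varphi(\tau)$. Put
\[
P_\pm u=P_0u+\langle z,u\rangle_H\pm\Big(\int u\Big)z.
\]
The operator $P_+$ is self-adjoint, and $\langle P_+u,u\rangle_H\ge\langle P_0u,u\rangle_H$ for $u\ge0$. The operator $P_-$ has the same quadratic form as $P_0$, so it is monotone. For $u\in U$ and any $Q$,
\[
P_\pm u+(Q\mp z+c_0)=P_0u+Q+\big(c_0+\langle z,u\rangle_H\big).
\]
The last term is a constant function. Hence both $P_\pm$ satisfy Assumption \ref{as:main} and have $\varphi$ as a response curve.
\end{proof}

\section{Conclusions}
For one market satisfying Assumption \ref{as:main}, there are three regimes. Positive definite operators have Lipschitz response curves, as is classical. Monotone operators and self-adjoint operators each produce exactly the continuous functions. General operators produce exactly the bounded Borel functions, and they already do so arbitrarily close to the positive definite class. The stability and convergence theorems of \citet{GHKY} therefore cannot be extended to all uniquely solvable games, either for NNEs or for MNEs of two markets.

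Our irregular examples use the generality of the model. The operator contains irrational shifts of the strategy variable, and the data and densities are only required to be square integrable. They do not settle the particular case $\varsigma_5=0$ in Remark 4.1 of \citet{GHKY}. Two further questions remain open: (i) whether the same universality holds for several markets when $P$ is a constant matrix plus graphon operators; (ii) whether unique solvability alone, without Assumption \ref{as:main}(ii), forces response curves to be bounded.

\end{document}
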